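# The Explosion of Complexity in Adaptive Backstepping: PSPACE-Completeness and a Polynomial-Time Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Command filters are used in backstepping on the premise that the unfiltered control law is too complex to compute. We prove this premise, in the worst case, for the tuning functions adaptive controller. Deciding the sign of its output at a rational point is PSPACE-complete, even for linear plants, when the order and the number of unknown parameters may grow. We then remove the obstacle by filtering the feedback gains instead of the virtual controls. For smooth parametric strict-feedback plants of order $n$, and references with $n$ bounded derivatives, the new controller has polynomial cost per evaluation. With its filters initialized from the measured state, it retains the Lyapunov inequality, global boundedness and zero-error tracking of the tuning functions design.

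## I. Introduction

Adaptive backstepping with tuning functions [2], [3] achieves global asymptotic tracking for parametric strict-feedback systems without growth restrictions. Each design step differentiates the previous virtual control, and the formulas quickly become unmanageable. This "explosion of complexity" motivated dynamic surface control [4] and command filtered backstepping [5], [6]. These methods replace the derivatives by filter outputs, and in general leave a residual tracking error.

Ye and Song [1] present the choice between simple implementation and asymptotic convergence as a dilemma. They approach it with time-varying filters and a softened sign function, under a bound on the filter errors that is assumed in their Proposition 1. A recent adaptive design [7] also uses a softened sign function whose slope grows without bound. Other simple designs give practical tracking [8], treat matched uncertainty [9], require growth bounds [10], or use event-triggered identification [11].

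Two questions underlie this literature. First, is the explosion real? A long formula may have a short program, and iterated derivatives along one vector field are cheap in Taylor arithmetic [13], [14]. Many analysis and synthesis problems are known to be hard [12], but we know of no hardness result for evaluating a backstepping law. Second, if the explosion is real, must any of the classical guarantees be given up to avoid it? The contributions of this paper are as follows.

- Evaluating the tuning functions law is shown to be PSPACE-complete for linear plants with many parameters (Theorem 1). Hardness holds for one fixed sequence of plants, so offline simplification cannot remove it unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
- A gain-filtered controller is developed that keeps the guarantees of tuning functions under the classical smoothness assumptions (Theorem 2). On the same linear plants it can be evaluated exactly in polynomial time.
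- With the bounded time-varying gain of [1], this controller also reaches a residual set in prescribed time, despite unknown parameters and without any assumption on the filter errors.

The hardness proof uses Savitch's recursion [15] and arithmetization [16]; see [17] for related descriptions of polynomial space by algebraic circuits. The new step is to make the fixed backstepping recursion carry out such a computation. The gain filter is a controller of the type in [8], applied to an integrator chain. Generating a signal together with its derivatives is the idea behind high-order tuners [18] and the funnel pre-compensator [19].

## II. Problem Formulation

Consider the system
$$\dot x_i=g_i(\bar x_i)x_{i+1}+f_i(\bar x_i)+\varphi_i(\bar x_i)^\top\theta,\qquad i=1,\dots,n, \tag{1}$$
where $\bar x_i=(x_1,\dots,x_i)$, $x_{n+1}=u$, the state is measured, and $\theta\in\mathbb R^p$ is constant and unknown. The objective is to keep all signals bounded and drive $z_1=x_1-x_d$ to zero. We call (1) *linear* if $g_i\equiv1$ and $f_i,\varphi_i$ are linear maps, given by rational matrices.

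**Assumption 1.** The signals $x_d,\dot x_d,\dots,x_d^{(n)}$ are available, continuous and bounded.

**Assumption 2.** The functions $g_i,f_i,\varphi_i$ are known and smooth, and $g_i$ never vanishes. They are computed by a straight-line program of length $S\ge np$, whose operations are arithmetic, $\exp$, $\log$, $\sin$ and $\cos$, each used within its domain.

**Remark 1.** This is the setting of classical backstepping. Unlike [1], we allow unknown parameters and unbounded nonlinearities, but we require triangular dependence and higher derivatives. Some regularity of $x_d$ is unavoidable. If $n$ integrators with bounded input track a periodic $x_d$ asymptotically, then $x_d$ is a limit of time shifts of $x_1$, and so has a bounded weak derivative of order $n$.

Let $\hat\theta$ be the estimate, $\tilde\theta=\theta-\hat\theta$ and $\nabla=\partial/\partial\hat\theta$. Define
$$D=\sum_j(g_jx_{j+1}+f_j+\varphi_j^\top\hat\theta)\,\partial_{x_j}+\sum_l x_d^{(l+1)}\partial_{x_d^{(l)}},\qquad G=\sum_j\varphi_j\,\partial_{x_j}.$$
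Along solutions, a function $h$ of these variables satisfies
$$\dot h=Dh+(Gh)^\top\tilde\theta+(\nabla h)^\top\dot{\hat\theta}. \tag{2}$$

Fix $c,\gamma>0$, and write $z_0=0$, $w_i=Gz_i$ and $q_i=\nabla z_i$. For $g_i\equiv1$, the tuning functions design [3, Ch. 4] with gains $c_i=c$ and $\Gamma=\gamma I$ is
$$z_{i+1}=Dz_i+cz_i+z_{i-1}+C_i,\qquad C_i=\gamma\sum_{j\le i}z_j\,q_i^\top w_j+\gamma\sum_{j<i}z_j\,w_i^\top q_j. \tag{3}$$
The control is the solution $u$ of $z_{n+1}=0$, and $\dot{\hat\theta}=\gamma\sum_{i\le n}w_iz_i$. With $z=(z_1,\dots,z_n)$, this gives
$$V=\tfrac12|z|^2+\tfrac1{2\gamma}|\tilde\theta|^2,\qquad \dot V=-c|z|^2. \tag{4}$$

**Lemma 1** [13, Chs. 3 and 13]. If a vector field is computed by a program of length $S$ as in Assumption 2, then the Taylor coefficients up to order $n$ of its solution through a given point cost $O(n^2S)$ operations. A directional derivative of all outputs of a program costs a constant multiple of its length.

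For a function $A$ analytic at the origin of given local coordinates, let $\|A\|_k$ be the sum of the absolute values of its Taylor coefficients of degree at most $k$. For vectors, we also sum over components. The next lemma is immediate, its last part by induction.

**Lemma 2.** We have $|A(0)|\le\|A\|_k$, $\|AA'\|_k\le\|A\|_k\|A'\|_k$, and $\|\partial A\|_{k-1}\le k\|A\|_k$ for every first partial derivative. Moreover, let $C\ge1$ and $K\ge(2C)^N$. Suppose that nonnegative numbers $e_i$ satisfy $e_1\le C/K$, and that $e_{i+1}\le C(\max_{j\le i}e_j+1/K)$ whenever this maximum is at most one. Then $e_i\le(2C)^i/K$ for $i\le N$.

## III. Main Results

In Subsections A–C, fix rational $c,\gamma>0$ and a language $\mathcal L\in\mathrm{PSPACE}$. The input is $\beta\in\{0,1\}^\ell$, and we put $\beta_0=1$. A quantity is *moderate* if it is bounded by $2^{\mathrm{poly}(\ell)}$, uniformly in $\beta$. In these subsections, constants in $O(\cdot)$ are moderate and independent of the large parameter currently being chosen.

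### A. Computing with two differential operations

Let $\hat\theta=(\hat\theta_0,\dots,\hat\theta_m)$, let $y$ be a further variable, and put
$$Y=(1+y)e^{\hat\theta_0},\qquad h_0=Y\prod_{j=1}^m(1+e^{\hat\theta_j}).$$
Consider the operations
$$\text{(L)}\quad h\mapsto\Big(\sum_{k=0}^\ell\beta_ka^k\Big)^{\!\top}\nabla h,\qquad\qquad\text{(Q)}\quad h\mapsto\partial_{\hat\theta_0}h\cdot(1+y)\,\partial_yh,$$
where the vectors $a^k\in\mathbb Q^{m+1}$ may differ from one use to the next.

**Proposition 1.** In time polynomial in $\ell$, one can construct $m$ and a list of $N\ge\ell$ operations, the first of type (L), with the following property. For every $\beta$, the successive results $h_1,\dots,h_N$ have moderate norms $\|h_t\|_N$. Moreover, $h_N(0)=1$ if $\beta\in\mathcal L$, and $h_N(0)=0$ otherwise.

*Proof: Step 1.* Take a deterministic polynomial-space machine for $\mathcal L$ with configurations of $m_0$ bits. We may assume that halting configurations are fixed points and that exactly one is accepting. Let $R_t(A,A')\in\{0,1\}$ indicate that $A$ leads to $A'$ in $2^t$ steps. Then
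$$R_t(A,A')=\sum_{A''}R_{t-1}(A,A'')\,R_{t-1}(A'',A'),$$
and at most one term is nonzero. Write the product as a product over one selector bit, and unroll the recursion from $t=m_0$. Acceptance becomes a sequence of sums and products over polynomially many bits, applied to a polynomial-size NAND circuit in these bits and $\beta$.

Add innermost sums over auxiliary bits: a copy of $\beta$, and an output bit and a slack bit for each gate. A gate with inputs $\nu_a,\nu_b$, output $\nu_o$ and slack $\nu_s$ is described by
$$\nu_a+\nu_b+2\nu_o-\nu_s-2=0,$$
which determines $\nu_o$ and $\nu_s$. Further equations state that the copy equals $\beta$ and that the circuit outputs one. Each equation has the form $F=0$, where $F$ is affine in $(\nu,\beta)$ and takes integer values in $[-3,3]$.

Let $\nu_1,\dots,\nu_m$ be all the bits, outermost first, and let $\Psi_m(\nu)$ indicate that all equations hold. Let $\Psi_{j-1}$ be the sum or the product of $\Psi_j$ over $\nu_j\in\{0,1\}$, as prescribed. Midpoints and auxiliary bits are unique, so every $\Psi_j$ takes values in $\{0,1\}$. The number $\Psi_0$ indicates acceptance.

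*Step 2.* All functions that we generate are finite sums
$$h=\sum_{\nu\in[0,1]^m}\kappa(\nu)\,Y^\omega\exp\Big(\omega\sum_{j=1}^m\nu_j\hat\theta_j\Big).$$
Initially $\omega=1$, and $\kappa$ is the indicator of $\{0,1\}^m$. On each term, $\partial_{\hat\theta_0}$ acts as $\omega$ and $\partial_{\hat\theta_j}$ acts as $\omega\nu_j$. Hence (L) can multiply $\kappa$ by any affine function of $(\nu,\beta)$. Operation (Q) gives $\omega^2h^2$. It therefore doubles $\omega$ and replaces $\kappa(\nu)$ by
$$\omega^2\sum_{\nu'+\nu''=2\nu}\kappa(\nu')\kappa(\nu'').$$

Say that $h$ is at *level $j$* if $\kappa\ge0$, the first $j$ coordinates are bits on the support of $\kappa$, and summing $\kappa$ over the other coordinates gives $\Psi_j$. We reach level $m$ by multiplying, for each equation, by $\prod_{0<|v|\le3}(1-F/v)$, with $v$ ranging over integers.

If $\nu_j$ is a sum variable, a function at level $j$ is already at level $j-1$. If it is a product variable, apply (Q) and then use $2j$ operations (L) to multiply by
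$$2\omega^{-2}\,\nu_j(1-\nu_j)\prod_{l<j}(2\nu_l-1)^2,$$
where $\omega$ is the value before doubling. An ordered pair $(\nu',\nu'')$ survives exactly when its members agree in the first $j-1$ coordinates and differ in the $j$th. Its weight is then $1/2$. The two orders together give $\Psi_j(\cdot,0)\Psi_j(\cdot,1)$, so we are at level $j-1$. At level zero, $h(0)=\sum\kappa=\Psi_0$.

*Step 3.* At each level, $\sum|\kappa|\le2^m$. Between levels there is at most one squaring and polynomially many moderate multipliers, so $\sum|\kappa|$ stays moderate. Finally, $\omega\le2^m$ and
$$\|h\|_N\le\sum_\nu|\kappa(\nu)|\sum_{l\le N}\big((m+2)\omega\big)^l.\qquad\blacksquare$$

### B. A linear plant that generates the initial function

Let $E$ be the Taylor polynomial of degree $N$ of the exponential, and put
$$P=E(\hat\theta_0)\prod_{j=1}^m\big(1+E(\hat\theta_j)\big).$$
Horner's rule, applied to each factor in turn, represents $P$ by a directed graph of polynomial size with layers $0,\dots,\Lambda$. Each edge descends one layer and is labelled by a variable $\hat\theta_j$ or a rational number in $[0,2]$. The polynomial $P$ is the sum, over paths from the single top node to the single bottom node, of the products of the labels.

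Number the nodes $1,\dots,d$ layer by layer, from the bottom. By padding, arrange that $\Lambda\ge\ell+2$, that exactly one edge enters node $1$, and that exactly one edge leaves node $d$, both with label one. Then replace the label of the edge leaving $d$ by a large number $J$.

Put $r=d+\Lambda$ and $n=r+N-1$. The first $r-1$ rows of the plant are
$$\dot x_1=x_2+\theta_0x_1,\qquad \dot x_i=x_{i+1}+\sum_{i\to j}\mathrm{label}_{ij}(\theta)\,x_j\quad(1<i<r), \tag{5}$$
where the sum is empty for $i>d$. These rows are linear and in strict-feedback form. Define the point $x^0\in\mathbb R^{r-1}$ by
$$x_1^0=J^r,\qquad x^0_{d+1+k}=J\beta_k\quad(0\le k\le\ell),$$
with all other entries zero.

Let $\pi_0=0$, $\pi_1=x_1$ and $\pi_{i+1}=D\pi_i+c\pi_i+\pi_{i-1}$. Put $\eta_i=\pi_i-x_i$ for $1\le i\le r$. Assign the $N$ operations of Proposition 1 to the rows $r,\dots,n$, in order, and continue by
$$\eta_{i+1}=\begin{cases}b_i(x)^\top\nabla\eta_i&\text{in a row of type (L)},\\ (\nabla\eta_i)^\top G\eta_i&\text{in a row of type (Q)}.\end{cases} \tag{6}$$
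Here $b_i(x)=J^{-1}\sum_k a^kx_{d+1+k}$, with the vectors $a^k$ of the operation in row $i$. The first of these, $b_r$, carries an extra factor $J^{-r-1}$. Every $\eta_i$ depends only on $\bar x_{r-1}$ and $\hat\theta$.

**Proposition 2.** There is $J=2^{\mathrm{poly}(\ell)}$ such that, in the local coordinates $(x-x^0,\hat\theta)$, all norms $\|\eta_i\|_{n+1-i}$ are moderate and $|\eta_{n+1}(x^0,0)-h_N(0)|\le1/8$.

*Proof:* Add to the graph the edges $i\to i+1$ and the loop at node $1$ that appear in (5). The coefficient of $x_1$ in $D^kx_1$ is then the sum of the label products over closed walks of length $k$ at node $1$.

A closed walk that uses the edge labelled $J$ needs at least $d-1$ steps to reach $d$, and at least $\Lambda$ steps to return. Its length is $r-1$ exactly when it climbs $1,2,\dots,d$ and then descends along a path of the layered graph. Now $\pi_r$ is a monic polynomial in $D$ of degree $r-1$, applied to $x_1$. Hence the coefficient of $x_1$ in $\eta_r$ is $JP+O(1)$. All other coefficients are $O(J^{r-1})$.

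Use the coordinates $x_1=J^r(1+y)$ and $x_j=x_j^0+\xi_j$ for $j>1$. In the norm $\|\cdot\|_N$,
$$J^{-r-1}\eta_r=(1+y)P+O(1/J)=h_0+O(1/J).$$
Apart from the extra factor in $b_r$, we also have $b_i=\sum_k\beta_ka^k+O(1/J)$.

The operator $G$ consists of $(1+y)\partial_y$ in component zero, and of terms $\xi_j\partial_{\xi_i}$ with $1<j<i<d$. It does not depend on $J$. On functions of $(y,\hat\theta)$, the second line of (6) is exactly (Q). Proposition 1 and Lemma 2 therefore give
$$\|\eta_{r+t}-h_t\|_{N-t}=O(1/J),\qquad 1\le t\le N,$$
once $J$ exceeds a moderate bound. Fix a moderate $J$ for which the last error is at most $1/8$. Replacing $y$ by $x_1-x_1^0$ does not increase norms. For $i\le r$, the norms are moderate by the expansion in walks. $\blacksquare$

### C. Complexity of the tuning functions controller

We can now state the first main result.

**Theorem 1.** Fix rational $c,\gamma>0$, and let $u$ be the tuning functions law (3).

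1. Given a linear plant and rational values of $x,\hat\theta,x_d,\dots,x_d^{(n)}$, deciding whether $u<0$ is PSPACE-complete. Both $n$ and $p$ are part of the input.
2. For every $\mathcal L\in\mathrm{PSPACE}$ there are linear plants $\Sigma_\ell$, constructible in time polynomial in $\ell$, and a polynomial-time map from $\beta\in\{0,1\}^\ell$ to rational points for $\Sigma_\ell$. At these points, $u\le-1/4$ if $\beta\in\mathcal L$, and $u\ge1/4$ otherwise.

*Proof:* We first prove 2), by choosing scales at which (3) reduces to (6).

*Step 1: The plant and the point.* Let $K$ be large. Define
$$\lambda_i=1\quad(i<r),\qquad \lambda_i=K^{3(i-r+1)}\quad(r\le i\le n),\qquad \rho_{n+1}=1,\qquad \rho_i=\rho_{i+1}/\lambda_i.$$
Write $\rho=\rho_r$. Then $\rho_i=\rho$ for $i\le r$, and $\rho_i\le K^{-3}$ for $i\le n$. Put $\delta_i=K^2\rho_i$ in rows of type (L), and $\delta_i=\rho_i$ in all other rows. For $i\ge r$, put $\sigma_i=\lambda_i/\delta_i$.

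Complete (5) to the plant $\Sigma_\ell$ by taking, for $r\le i\le n$,
$$f_i=0,\qquad \varphi_i=\begin{cases}\delta_i\,b_i(x)/\rho&\text{in a row of type (L)},\\0&\text{in a row of type (Q)}.\end{cases}$$

Let $s_0=0$, $s_1=-x_d$ and $s_{i+1}=Ds_i+cs_i+s_{i-1}$. Then $(s_1,\dots,s_{n+1})$ is an invertible triangular linear function of $(x_d,\dots,x_d^{(n)})$. Set $s_{n+1}=-1/2$, and introduce local coordinates $(\xi,\zeta,\hat\theta)$ by
$$\begin{aligned}x_j&=\rho\,(x_j^0+\xi_j),& s_j&=\zeta_j/(K\rho)&&(j<r),\\ x_j&=K^2\rho_j\,\xi_j,& \gamma s_j&=\sigma_j(1+\zeta_j/K)&&(r\le j\le n).\end{aligned} \tag{7}$$
The evaluation point is the origin of these coordinates.

Write $z_i=s_i+x_i+\rho_iH_i$, with $x_0=H_0=H_1=0$. By (3),
$$\rho_{i+1}H_{i+1}=f_i+\varphi_i^\top\hat\theta+cx_i+x_{i-1}+\rho_i(D+c)H_i+\rho_{i-1}H_{i-1}+C_i. \tag{8}$$
Thus $H_i$ depends only on $\hat\theta$ and on $\xi_j,\zeta_j$ with $j<i$. Regarding $\eta_i$ as evaluated at $x^0+\xi$, we claim that
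$$\|H_i-\eta_i\|_{n+1-i}=O(1/K). \tag{9}$$
To apply Lemma 2, suppose that these errors are at most one up to index $i$. By Proposition 2, the norms $\|H_j\|_{n+1-j}$ are then moderate for $j\le i$. The estimates in Steps 2–4 are in the norm $\|\cdot\|_{n-i}$.

*Step 2: Sizes of the factors.* By linearity, $G$ in the coordinates (7) equals the operator of Subsection B plus the terms $b_j(x^0+\xi)\partial_{\xi_j}$ from the rows of type (L). Its coefficients are moderate and independent of $K$, and the added terms annihilate every $\eta_i$. For $j\le i$, we obtain
$$q_j=\rho_j\nabla H_j=O(\rho_j),\qquad w_j=\varphi_j+\rho_jGH_j=O(\delta_j).$$
Since $\rho_j\le K^{-3}$, we also have
$$z_j=O\big(1/(K\rho)\big)\quad(j<r),\qquad \gamma z_j=\sigma_j\big(1+O(1/K)\big)\quad(j\ge r). \tag{10}$$

*Step 3: Rows $i<r$.* Step 2 gives $C_i=O(\rho/K)$. On the variables of $H_i$, the operator $D$ has moderate coefficients independent of $K$, and it acts on $\xi$ as in Subsection B. After division by $\rho$, equation (8) is therefore the recursion satisfied by $\eta_i$, up to an error $O(1/K)$.

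*Step 4: Rows $i\ge r$.* We first bound $D$ on the variables of $H_i$. For $j<r-1$, both $D\xi_j$ and $D\zeta_j$ are $O(1)$. Row $r$ has type (L), so $\sigma_r=K/\rho$. Hence $D\xi_{r-1}$ and $D\zeta_{r-1}$ are $O(K^2)$.

For $r\le j<i$, we have $D\xi_j=O(\lambda_j)$ and
$$D\zeta_j=\frac{K\gamma}{\sigma_j}\,(s_{j+1}-cs_j-s_{j-1})=O(\lambda_j).$$
The last estimate follows from
$$\frac{\sigma_{j+1}}{\sigma_j}\le\frac{K^5}{\lambda_j}\le K^2,\qquad \frac{\sigma_{j-1}}{\sigma_j}\le\frac{\lambda_{j-1}}K\quad(j>r),\qquad \frac{s_{r-1}}{\sigma_r}=O(K^{-2}).$$
Consequently $DH_i=O(\lambda_i/K)$. Every term on the right of (8), other than $C_i$, is thus $O(\rho_{i+1}/K)$.

By Step 2, $z_jw_j$ and $z_jq_j$ are $O(\lambda_j)$. The terms of $C_i$ with $j<i$ therefore contribute
$$O(\lambda_{i-1}K^2\rho_i)=O(\rho_{i+1}/K).$$
Only $\gamma z_iq_i^\top w_i$ remains. Using (10) and $\sigma_i\rho_i\delta_i=\rho_{i+1}$, we find
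$$H_{i+1}=(\nabla H_i)^\top w_i/\delta_i+O(1/K).$$
Here $w_i/\delta_i$ equals $b_i+K^{-2}GH_i$ in a row of type (L), and $GH_i$ in a row of type (Q). This is (6), up to an error $O(1/K)$.

*Step 5: The value of the control.* In Steps 3 and 4, the new error is at most a moderate constant times the sum of $1/K$ and the largest earlier error. Lemma 2 gives (9). Choose $K=2^{\mathrm{poly}(\ell)}$ so that the last error is at most $1/8$.

The equation $z_{n+1}=0$ gives $u=1/2-H_{n+1}(0)$, and Proposition 2 gives $|H_{n+1}(0)-h_N(0)|\le1/4$. All plant coefficients, and all coordinates of the point, are computable in polynomial time. The plant does not depend on $\beta$. This proves 2), and with it the hardness in 1).

*Step 6: Membership in PSPACE.* For a linear plant, $z_i$ is a polynomial of degree at most $3^{i-1}$ in polynomially many variables. Over a common denominator, its table of coefficients has length at most exponential in the input length.

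Sums and products of lists of integers can be computed in space polylogarithmic in their total length. Each step of (3), and the final evaluation, is therefore a map between such tables that is computable in polynomial space. Composing these $n+1$ maps, and recomputing intermediate bits on demand, uses polynomial space. $\blacksquare$

**Remark 2.** Take $\mathcal L$ to be PSPACE-complete. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no polynomial-size Boolean circuits approximate $u$ for the plants $\Sigma_\ell$ with error below $1/4$, however much offline work goes into their design.

The hard points have exponentially large and small coordinates, but for exact formulas their location does not matter. A division-free straight-line program that computes $u$ on some open set computes it everywhere. The sign of its output at a rational point can be decided in the counting hierarchy CH [20]. Such programs of polynomial size, with rational constants of polynomial length, would therefore imply $\mathrm{PSPACE}\subseteq\mathrm{CH/poly}$.

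### D. Gain filter

The cost of (3) comes from differentiating $w_i$ and $q_i$ again at every later step. To avoid this, we use them only to specify lower bounds for the feedback gains. A filter then supplies each gain together with its derivatives.

Let $B(e)=e/(1-|e|)$ on $(-1,1)$. This is a continuously differentiable feedback with gain $1/(1-|e|)$. The filter with input $v$ and states $k_0,\dots,k_M$ is
$$\begin{aligned}&e_0=k_0-v-1,\qquad e_{l+1}=k_{l+1}+B(e_l)\quad(l<M),\\ &\dot k_l=k_{l+1}\quad(l<M),\qquad \dot k_M=-B(e_M).\end{aligned} \tag{11}$$
We initialize it by $k_0(0)=v(0)+1$ and $k_l(0)=0$ for $l\ge1$, so that every $e_l(0)$ is zero. While $|e_0|<1$, we have $v<k_0<v+2$.

**Proposition 3.** Let $v$ be locally absolutely continuous on $[0,t_f)$, where $t_f\le\infty$, with $\dot v\in\mathcal L_2+\mathcal L_\infty$. Suppose that (11) has a solution with all $|e_l|<1$ on this interval. Then $\sup|e_l|<1$ for every $l$, and $k_1,\dots,k_M,\dot k_M$ are bounded.

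*Proof:* With $e_{M+1}=0$, we have $\dot e_l=-B(e_l)+\Delta_l$, where
$$\Delta_0=e_1-\dot v,\qquad \Delta_l=e_{l+1}+B'(e_{l-1})\dot e_{l-1}\quad(l\ge1).$$
Let $W(e)=\int_0^eB$. Then $W\le B^2$, and $W\to\infty$ as $|e|\to1$. Furthermore,
$$\tfrac{d}{dt}W(e_l)\le-\tfrac12B(e_l)^2+\tfrac12\Delta_l^2\le-\tfrac12W(e_l)+\tfrac12\Delta_l^2.$$
If $\Delta_l\in\mathcal L_2+\mathcal L_\infty$, then $W(e_l)$ is bounded, and so $\sup|e_l|<1$. It follows that $\dot e_l$, and hence $\Delta_{l+1}$, lies in $\mathcal L_2+\mathcal L_\infty$. Induction on $l$ and (11) finish the proof. $\blacksquare$

### E. Gain-filtered controller

Let $\mu(t)\ge1$ be bounded and Lipschitz, with $\mu(0)=1$. The choice $\mu\equiv1$ gives a time-invariant controller.

For each $i=1,\dots,n$, use a filter (11) with $M=n-i$, states $k_{i,l}$ and input $v_i$. Extend $D$ by $Dk_{i,l}=k_{i,l+1}$ for $l<n-i$. Starting from $z_0=0$ and $z_1=x_1-x_d$, define
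$$\begin{aligned}z_{i+1}&=Dz_i+k_{i,0}z_i+z_{i-1},\\ v_i&=c\mu(t)+n\gamma\big(|w_i|^2+|q_i|^2\big),\\ \dot{\hat\theta}&=\gamma\sum_{i=1}^nw_iz_i.\end{aligned} \tag{12}$$
As before, $w_i=Gz_i$, $q_i=\nabla z_i$, and $u$ solves $z_{n+1}=0$.

**Theorem 2.** Consider (1) under Assumptions 1 and 2, with the controller (11)–(12) and the stated filter initialization. For all $\theta$, $x(0)$ and $\hat\theta(0)$, the following hold.

1. The solution exists for all time. All states, the input $u$ and all filter gains $1/(1-|e_{i,l}|)$ are bounded, and $z(t)\to0$.
2. The function $V$ of (4), in the coordinates (12), satisfies $\dot V\le-c|z|^2$. In particular, $z_1(t)^2\le2V(0)$ and $\int_0^\infty z_1^2\,dt\le V(0)/c$.
3. Let $T,\epsilon>0$ with $cT\ge1$, and take the gain $\mu(t)=(T+\epsilon)/(T+\epsilon-\min\{t,T\})$ of [1]. Then
$$|z(t)|^2\le 2V(0)\max\{1,1/c\}\,\frac{\epsilon}{T+\epsilon}\qquad(t\ge T),$$
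and $V(0)$ does not depend on $T$ or $\epsilon$.
4. One evaluation of $u$ and of all controller state derivatives costs $O(pn^2S)$ operations. For linear plants and rational data, this evaluation can be done exactly in polynomial time.

*Proof: Step 1: Structure.* Give $x_j$ the weight $j$, give $x_d^{(l)}$ the weight $l+1$, and give $k_{j,l}$ the weight $j+l+1$. The operator $D$ raises the largest weight by at most one, while $G$ and $\nabla$ do not raise it. By induction, $z_i$, $w_i$ and $q_i$ depend only on $\hat\theta$ and on variables of weight at most $i$. Also, $z_i-g_1\cdots g_{i-1}x_i$ does not depend on $x_i$.

Hence $u$ is well defined, and (2) holds for functions of variables of weight at most $n$. The input $v_i$ involves only filters of lower index, so the filters can be initialized in order. On the open set where all $|e_{i,l}|<1$, the closed loop is continuous in time and locally Lipschitz in the state. Let $[0,t_f)$ be the maximal interval of existence.

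*Step 2: Lyapunov inequality.* Put $\tau=\sum_iw_iz_i$ and $\tau'=\sum_iq_iz_i$. By (2) and (12),
$$\dot z_i=-k_{i,0}z_i-z_{i-1}+z_{i+1}+w_i^\top\tilde\theta+\gamma q_i^\top\tau.$$
Since $k_{i,0}>v_i$, the Cauchy–Schwarz inequality gives
$$\sum_ik_{i,0}z_i^2\ge c\mu|z|^2+\gamma|\tau|^2+\gamma|\tau'|^2.$$
Therefore
$$\tfrac{d}{dt}\tfrac12|z|^2\le-c\mu|z|^2-\tfrac\gamma2|\tau|^2+\tau^\top\tilde\theta, \tag{13}$$
and the update law yields
$$\dot V\le-c\mu|z|^2-\tfrac1{2\gamma}\big|\dot{\hat\theta}\big|^2. \tag{14}$$
On $[0,t_f)$, both $z$ and $\hat\theta$ are thus bounded, and both $z$ and $\dot{\hat\theta}$ are square integrable.

*Step 3: Boundedness.* The variables of weight one are bounded. Suppose that those of weight at most $i\le n$ are bounded. Then $v_i$ is bounded, and so is $k_{i,0}$.

For $j<i$, apply (2) to $v_j-c\mu$. The functions $Dv_j$, $Gv_j$ and $\nabla v_j$ involve weights at most $i$, so they are bounded. Since $\dot\mu\in\mathcal L_\infty$ and $\dot{\hat\theta}\in\mathcal L_2$, we obtain $\dot v_j\in\mathcal L_2+\mathcal L_\infty$. Proposition 3 then bounds every $k_{j,l}$ with $l\ge1$.

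Among the variables of weight $i+1$, only $x_{i+1}$ remains. It is bounded because $z_{i+1}$ is bounded and $g_1\cdots g_i$ is bounded away from zero on compact sets. This completes the induction, whose last step bounds $u$.

The same argument now applies to $\dot v_n$. Thus the solution is bounded and all $|e_{i,l}|$ stay away from one, so $t_f=\infty$. Since $\dot z$ is bounded and $z\in\mathcal L_2$, Barbalat's lemma gives $z\to0$. This proves 1) and 2).

*Step 4: Prescribed time.* By (13) and $|\tilde\theta|^2\le2\gamma V(0)$,
$$\tfrac d{dt}|z|^2\le-2c\mu|z|^2+2V(0).$$
Let $A=2V(0)\max\{1,1/c\}$ and $U=A/\mu$. Then $U(0)\ge|z(0)|^2$, and almost everywhere
$$\dot U\ge-A/T\ge-cA\ge-2c\mu U+2V(0).$$
Comparison gives $|z|^2\le U$. The initialization uses $\mu$ only through $\mu(0)=1$, which proves 3).

*Step 5: Cost.* Freeze $\hat\theta$ and set $u=0$. By Lemma 1, we can compute the Taylor polynomial $X_1(t)$ of order $n$ of the first state of (1), with $\theta$ replaced by $\hat\theta$, in $O(n^2S)$ operations. Put
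$$X_d(t)=\sum_{l\le n}x_d^{(l)}\frac{t^l}{l!},\qquad \mathcal K_i(t)=\sum_{l\le n-i}k_{i,l}\frac{t^l}{l!},$$
and compute
$$Z_0=0,\qquad Z_1=X_1-X_d,\qquad Z_{i+1}=\frac{dZ_i}{dt}+\mathcal K_iZ_i+Z_{i-1},$$
keeping $Z_i$ to order $n+1-i$. Differentiation along these curves is the operator $D$. Hence $Z_i(0)=z_i$ for $i\le n$, and $u=-Z_{n+1}(0)/(g_1\cdots g_n)$. This takes $O(n^3)$ further operations.

All the $w_i$ and $q_i$ are obtained from $2p$ directional derivatives of this program. The filters add $O(n^2)$ operations. The total is $O(pn^2S)$.

For a linear plant, the Taylor coefficients come from matrix powers of order at most $n$, and the recursion for $Z_i$ is linear. These quantities and their directional derivatives therefore have polynomial bit length. Finally, $B$ maps a fraction $a/a'$ with $|a|<a'$ to $a/(a'-|a|)$, so bit lengths grow only additively along each filter. This proves 4). $\blacksquare$

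**Remark 3.** An error in a command filter enters the $z$-dynamics additively and has to be compensated. An error in a gain filter multiplies $z_i$ and has a favorable sign, so no compensator is needed. The price is $n(n+1)/2$ filter states. Theorem 2 counts the work per evaluation and assumes exact measurements. It does not address noise, or the step size needed to integrate the filters.

**Remark 4.** With known parameters and constant gains, Step 5 evaluates ordinary backstepping in $O(n^2S)$ operations. This is a direct use of Taylor arithmetic, as in [14]. Repeated differentiation alone is therefore not the source of the hardness in Theorem 1. It comes from the terms $C_i$.

## IV. Example

We illustrate the construction analytically on the electromechanical model used in [1], now with four unknown coefficients:
$$\dot x_1=x_2,\qquad \dot x_2=x_3+\varphi_2^\top\theta,\qquad \dot x_3=u+\varphi_3^\top\theta,$$
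where $\varphi_2=(-\sin x_1,-x_2,0,0)^\top$ and $\varphi_3=(0,0,-x_2,-x_3)^\top$. Recursion (12) gives
$$\begin{aligned}z_2&=x_2-\dot x_d+k_{1,0}z_1,\\ z_3&=x_3+\varphi_2^\top\hat\theta-\ddot x_d+k_{1,0}(x_2-\dot x_d)+(1+k_{1,1})z_1+k_{2,0}z_2.\end{aligned}$$
Hence $w_1=q_1=q_2=0$, $w_2=q_3=\varphi_2$, and $w_3=\varphi_3+(k_{1,0}+k_{2,0}-\hat\theta_2)\varphi_2$. The filter inputs are
$$v_1=c\mu,\qquad v_2=c\mu+3\gamma|\varphi_2|^2,\qquad v_3=c\mu+3\gamma\big(|w_3|^2+|\varphi_2|^2\big).$$
The control solves $Dz_3+k_{3,0}z_3+z_2=0$, and none of the $v_i$ is differentiated. Theorem 2 gives bounded signals and zero-error tracking for every parameter value and every initial plant state.

## V. Conclusions

The explosion of complexity in the tuning functions design is a property of the control law itself: evaluating it is PSPACE-complete, even for linear plants with many parameters. The guarantees of that design do not require this cost. For smooth strict-feedback plants and references, filtering the gains preserves the Lyapunov inequality, global boundedness and asymptotic tracking at polynomial cost per evaluation. The complexity of (3) for a fixed number of parameters remains open, as does the behavior of the gain filters under sampling and noise.
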